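# Finding the Minimum of a Function: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum of a $C^r$ function is to be approximated from point queries when no bound on the semi-norm of the function is available. Under a condition on level sets, Cohen, DeVore, Petrova and Wojtaszczyk proved that this ignorance costs only a logarithm of the semi-norm. A short proof of their theorem is given. It keeps one dyadic partition and refines it greedily $N$ times, using $2^{N/t}$ as the guess for the unknown constant at step $t$. The analysis consists of one comparison between two cubes and one volume count. It is also shown that the logarithm cannot be removed, which answers a question of the same authors.

**Keywords:** global minimization, greedy algorithms, universal algorithms, dyadic partitions

**MSC numbers:** 65K99, 68Q25, 41A25, 90C60

## 1 Introduction

We consider the problem of approximating the minimum $m(f)$ of a continuous function $f$ on $\Omega:=[0,1]^d$ from finitely many of its values. Each query point may depend on the earlier answers, and the cost of an algorithm is its number of queries.

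Error bounds require assumptions on $f$, and we use two. The first is smoothness. For an integer $r\ge1$, we write $f\in\mathcal C(r,M,d)$ if $f\in C^r(\Omega)$ and

$$\max_{0<|\alpha|\le r}\|D^\alpha f\|_{L_\infty(\Omega)}\le M. \tag{1.1}$$

The second, due to Perevozchikov [8], limits the Lebesgue measure of the set where $f$ is nearly minimal.

**Level Set Condition:** *We write $f\in\mathcal L(s,L)$ if*

$$|\{x\in\Omega:\ f(x)\le m(f)+\delta\}|\le L\delta^s\quad\text{for all }\delta>0. \tag{1.2}$$

Lipschitz functions with a known constant were treated in [8]. Horn [4] gave an algorithm for Lipschitz functions which is *universal*, meaning that it is not told the constant. Cohen, DeVore, Petrova and Wojtaszczyk [2] sharpened his bound and extended it to all $r$ and $s$.

To state their main result [2, Theorem 3.2], let $D:=\binom{d+r-1}{d}$ be the dimension of the space of polynomials of degree $<r$, and take logarithms in base 2. For each integer $R\ge1$, there is an algorithm which knows none of $M,L,s$ and makes at most $C_0D2^{Rd}$ queries, with $C_0$ absolute. For all $M,L\ge1$, $0<s<d$ and $f\in\mathcal C(r,M,d)\cap\mathcal L(s,L)$, its output $\tilde m$ satisfies

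$$|\tilde m-m(f)|\le C\,M\,\big[M^s\log^2(2M)\big]^{\frac r{d-s}}\big(L2^{-Rd}\big)^{\frac r{d-s}}. \tag{1.3}$$

We have written (1.3) in the form that the proof in [2] yields, with $C=C(d,r,s)$. The printed statement differs in two respects. It has $\log M$, which vanishes at $M=1$ but is equivalent to $\log(2M)$ for $M\ge2$. It also omits the dependence of $C$ on $s$. We obtain a constant independent of $s$ when $r\ge2$, and we show that no algorithm can do so when $r=1$.

The proof in [2] first analyzes pruning algorithms for known $M$. It then couples copies of them, one for each guess $M=2^j$, through buckets of limited capacity. An induction shows that a minimizer survives the pruning. Since local estimates may fall below $m(f)$, the output is penalized and has to be bounded from both sides.

Our proof, given in §2 and §3.1, needs none of these steps. It rests on two changes to the algorithm. First, we query $f$ at the minimizer of each local interpolant, so that every estimate is a value of $f$ and cannot be too small. Second, we never discard a cube, so that a step made with a wrong guess for $M$ cannot spoil a later step. The guess may then change at every step, and the analysis ignores all steps except those where it is about right.

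The ingredients have a history. With a fixed guess, our selection rule and the comparison (3.3) are those of Munos's algorithm DOO [7], whose principle goes back to Piyavskii [9] and Shubert [10]. Counting cubes through (1.2) comes from [8, 2]. Giving a share of about $j^{-2}$ of the budget to the guess $2^j$ comes from [2]. Several guesses act on one partition in the DIRECT method [5], and a guess that varies with time is used in [3]. Querying the minimizer of an interpolant is standard in derivative-free optimization [6]. The parameter-free algorithms SOO [7] and SequOOL [1] also have short analyses, but their bounds lose factors that grow with the number of queries, so they do not give (1.3). Our contribution is the schedule $2^{N/t}$ and the proof obtained by combining it with these ideas.

The rest of the paper is not needed for that proof. In §3.2, we show that our counting lemma also gives (1.3) for the particular algorithm of [2]. In §4, we answer the question raised in [2, §1] by showing that the logarithm is necessary.

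## 2 Core estimates

Dyadic cubes $Q\subset\Omega$ are taken to be closed. We write $h_Q$ for the sidelength of $Q$ and $m(f,Q)$ for the minimum of $f$ on $Q$. Halving the sides of $Q$ gives its $2^d$ children. Throughout this section, $f\in\mathcal C(r,M,d)$.

### 2.1 Core estimate for smoothness

Fix $D$ points of $\Omega$ at which interpolation by polynomials of degree $<r$ is uniquely solvable. Let $\Lambda\ge1$ be the norm of the interpolation operator on $C(\Omega)$. Transport the points to $Q$ by dilation and translation, and let $P_Q$ be the resulting interpolant of $f$.

The Taylor polynomial $T$ of $f$ of degree $<r$ at the center of $Q$ satisfies $|f-T|\le M(dh_Q)^r$ on $Q$. Since $P_Q-T$ interpolates $f-T$,

$$\|f-P_Q\|_{L_\infty(Q)}\le\gamma Mh_Q^r,\qquad \gamma:=(1+\Lambda)d^r\ge 2d. \tag{2.1}$$

To *probe* $Q$ means to compute $P_Q$, choose a point $z_Q$ minimizing $P_Q$ on $Q$, and query $f(z_Q)$. This takes at most $D+1$ queries and does not involve $M$. Applying (2.1) at $z_Q$ and at a minimizer of $f$ on $Q$ gives

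$$f(z_Q)\le \min_QP_Q+\gamma Mh_Q^r\le m(f,Q)+2\gamma Mh_Q^r. \tag{2.2}$$

### 2.2 Core estimate for level sets

A large family of nearly optimal cubes must contain a small cube.

**Lemma 2.1** *Suppose also that $f\in\mathcal L(s,L)$ with $0<s<d$, and let $K\ge dM$. Let $\mathcal G$ be a finite nonempty set of dyadic cubes, each satisfying $m(f,Q)\le m(f)+Kh_Q^r$. Then the smallest sidelength $h$ in $\mathcal G$ satisfies*

$$h^{d-s}\le\frac{L(2K)^s}{(1-2^{s-d})\,\#\mathcal G}. \tag{2.3}$$

**Proof:** On a cube of sidelength $u\le1$, the function $f$ varies by at most $dMu\le Ku$. The cubes of $\mathcal G$ with sidelength $u$ therefore lie in $\{f\le m(f)+2Ku\}$. Their interiors are disjoint, so by (1.2) there are at most $L(2K)^su^{s-d}$ of them. Summing over $u=h,2h,4h,\dots$ gives (2.3). □

## 3 Universal algorithms

### 3.1 A greedy algorithm

**GREEDY(r,N)** *Given positive integers $r$ and $N$, start from the partition $\mathcal P:=\{\Omega\}$.*

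**STEP $t$, for $t=1,\dots,N$:** *Probe the cubes of $\mathcal P$ that have not yet been probed. Choose a cube $Q_t\in\mathcal P$ minimizing*

$$f(z_Q)-2^{N/t}h_Q^r, \tag{3.1}$$

*and replace it in $\mathcal P$ by its children.*

**OUTPUT:** *The smallest value $\tilde m$ of $f$ that has been observed.*

**Theorem 3.1** *Let $f\in\mathcal C(r,M,d)\cap\mathcal L(s,L)$ with $M\ge1$, $L>0$ and $0<s<d$. Then* **GREEDY(r,N)** *has the following properties.*

(i) *It makes at most $2^{d+1}DN$ queries.*

(ii) *Its output satisfies*

$$0\le\tilde m-m(f)\le C(d,r,s)\,M\left(\frac{LM^s\log^2(2M)}{N}\right)^{\frac r{d-s}}. \tag{3.2}$$

*In particular, the choice $N=2^{(R-1)d}$ gives* (1.3) *with at most $2D2^{Rd}$ queries.*

**Proof:** (i) The algorithm probes $1+2^d(N-1)\le2^dN$ cubes, each with at most $D+1\le 2D$ queries.

(ii) Put $K:=4\gamma M$ and $a:=\log K\ge3$. Consider a step $t$ with $K/2\le2^{N/t}\le K$. Some cube $Q^*$ of the current partition contains a global minimizer of $f$. By the choice of $Q_t$ and by (2.2),

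$$f(z_{Q_t})-2^{N/t}h_{Q_t}^r\ \le\ f(z_{Q^*})-2^{N/t}h_{Q^*}^r\ \le\ m(f). \tag{3.3}$$

Thus $Q=Q_t$ satisfies

$$f(z_Q)\le m(f)+Kh_Q^r. \tag{3.4}$$

By (2.2), so does $Q=\Omega$. Let $\mathcal G$ consist of $\Omega$ and these cubes $Q_t$.

The steps in question are the integers in $[N/a,\,N/(a-1)]$, a subinterval of $(0,N]$ of length at least $N/a^2$. No cube is chosen twice, so

$$\#\mathcal G\ge\max\{1,\lfloor N/a^2\rfloor\}\ge N/(2a^2).$$

We apply (3.4) to a smallest cube of $\mathcal G$ and bound its sidelength $h$ by Lemma 2.1. This gives

$$0\le\tilde m-m(f)\le Kh^r\le K\left(\frac{2a^2L(2K)^s}{(1-2^{s-d})N}\right)^{\frac r{d-s}}. \tag{3.5}$$

Since $K=4\gamma M$ and $a\le\log(4\gamma)\log(2M)$, we obtain (3.2). □

This completes the proof of the main result.

**Remark 3.2** *For $r\ge2$, the constant in* (1.3) *becomes independent of $s$ if we also query the $2^d$ vertices of $\Omega$, for a total of at most $3D2^{Rd}$ queries. Indeed, the constant given by* (3.5) *is bounded for $s\le d-\frac12$. Suppose now that a minimizer $\xi$ is not a vertex, say $0<\xi_i<1$. Then $\partial_if(\xi)=0$, and hence*

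$$f(x)-m(f)\le M(x_i-\xi_i)^2+M\sum_{j\ne i}|x_j-\xi_j|.$$

*For small $\delta$, the set in* (1.2) *then has measure at least $c\,\delta^{d-1/2}$ with $c>0$, which forces $s\le d-\frac12$. So for $s>d-\frac12$ the minimum is attained at a vertex, and the error is zero.*

**Remark 3.3** *Let $0<\varepsilon\le1$, and replace $2^{N/t}$ in* (3.1) *by $2^{(N/t)^{1/\varepsilon}}$. The interval in the proof becomes $[N/a^\varepsilon,N/(a-1)^\varepsilon]$, whose length is at least $\varepsilon N/a^{1+\varepsilon}$. Hence* (3.2) *holds with $\varepsilon^{-1}\log^{1+\varepsilon}(2M)$ in place of $\log^2(2M)$.*

**Remark 3.4** *For $r=1$, smoothness was used only to know that $f$ varies by at most $dMh_Q$ on $Q$. Theorem 3.1 and Remark 3.3 therefore also hold, with $r=1$, for Lipschitz functions with constant $M$.*

### 3.2 The bucket algorithm

Theorem 3.2 of [2] is phrased for a specific algorithm. For completeness, we derive its error bound from Lemma 2.1 as well. Write $n:=2^{Rd}$ and $\hat m_Q:=\min_QP_Q$.

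**UNIV(r,R)** *There are buckets $j=0,1,\dots$ with capacities $n/(j+1)^2$. Start from $\Gamma_0:=\{\Omega\}$.*

**STEP $k$, for $k=0,1,\dots$:** *Let $\bar m_k:=\min_{Q\in\Gamma_k}\hat m_Q$. A cube $Q\in\Gamma_k$ qualifies for bucket $j$ if*

$$\hat m_Q\le\bar m_k+2^{j+1}\gamma2^{-kr}.$$

*Each open bucket stores all the cubes that qualify for it, unless it would overflow. In that case it stores none of them and closes permanently. Let $\Gamma_{k+1}$ consist of the children of the cubes just stored, and stop if there are none.*

**OUTPUT:** *The minimum $\tilde m$ of $\hat m_Q+2^{j(Q)}\gamma h_Q^r$ over the stored cubes with no stored child, where $j(Q)$ is the first bucket holding $Q$.*

At most $\pi^2n/6$ cubes are stored. Including their children, at most $2^{d+1}Dn$ queries are made. The count in [2] omits the children; the resulting factor $2^d$ amounts to shifting $R$ by one.

**Proposition 3.5** *Under the assumptions of Theorem 3.1, the output of* **UNIV(r,R)** *satisfies* (1.3) *with $C=C(d,r,s)$.*

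**Proof:** Write $m:=m(f)$ and $e_k:=\gamma M2^{-kr}$. By (2.1), $|\hat m_Q-m(f,Q)|\le e_k$ for $Q\in\Gamma_k$, and so $\bar m_k\ge m-e_k$. Choose $j$ with $2^rM\le2^j<2^{r+1}M$. Since $2^r+2\le 2^{r+1}$,

$$Q\in\Gamma_k\ \text{ and }\ m(f,Q)\le m+2^re_k\quad\Longrightarrow\quad Q\text{ qualifies for bucket }j. \tag{3.6}$$

At each step some cube qualifies for every bucket, so bucket $j$ closes at some step $\ell\ge0$. By (3.6) and induction, for each $k\le\ell$ some cube of $\Gamma_k$ contains a minimizer, and therefore $\bar m_k\le m+e_k$. The cubes that qualify for bucket $j$ at steps $k\le\ell$ thus satisfy the hypothesis of Lemma 2.1 with $K=2^{r+3}\gamma M$. There are at least $n/(j+1)^2$ of them, and the smallest has sidelength $2^{-\ell}$. Hence $e_\ell$ is bounded by the right side of (1.3). With $i:=\max\{\ell-1,0\}$, it remains to show that $-e_i\le\tilde m-m\le4e_i$.

For the lower bound, let $Q\in\Gamma_k$ be stored and have no stored child. If $k\ge i$, then $\hat m_Q\ge m-e_i$. If $k<i$, then $k+1<\ell$, so no child of $Q$ qualifies for bucket $j$. By (3.6), $m(f,Q)>m+2^re_{k+1}=m+e_k$, and so $\hat m_Q>m$.

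For the upper bound, let $k^*\ge i$ be the last step at which a cube is stored. Bucket 0 has the largest capacity and the fewest qualifying cubes, so it closes last. It therefore holds a cube attaining $\bar m_k$ for each $k\le k^*$. Considering the children of this cube, we find $\bar m_{k+1}\le\bar m_k+e_k+e_{k+1}$. As $e_{k+1}\le e_k/2$, the sequence $\bar m_k+3e_k$ is nonincreasing for $k\le k^*$. Since $M\ge1$, we conclude that

$$\tilde m\le\bar m_{k^*}+e_{k^*}\le\bar m_i+3e_i\le m+4e_i.\qquad\square$$

## 4 Optimality

We now take $r=1$ and show that every deterministic universal algorithm must lose a logarithm. As in [4] and [2, §5], we hide a well between the query points. The additional observation is that, on one suitable function, different values of $M$ force queries in disjoint regions. Contributions from all scales are also combined, by another method, in the lower bound of [11] for certified optimization with a known Lipschitz constant.

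Fix $0<s<d$ and put $p:=d/s>1$. Let $\mathcal K_M$ be the set of $f\in C^1(\Omega)\cap\mathcal L(s,d^d)$ with $|\nabla f|\le M$ in the Euclidean norm. These functions belong to $\mathcal C(1,M,d)$ and are Lipschitz with constant $M$.

**Theorem 4.1** *Let $w:[2,\infty)\to(0,\infty)$ be nondecreasing. Suppose that, for infinitely many $n$, there is a deterministic algorithm with at most $n$ queries whose error on $\mathcal K_M$ is at most*

$$\epsilon_n(M):=\left(\frac{M^dw(M)}n\right)^{\frac1{d-s}} \tag{4.1}$$

*for every $M\ge2$. Then, with $M_j:=2p\,2^{j(p-1)}$,*

$$\sum_{j\ge0}\frac1{w(M_j)}\le(96p)^d. \tag{4.2}$$

**Proof:** Run the algorithm on $F(x):=\big((x_1+\dots+x_d)/d\big)^p$. We have $m(F)=0$, $|\nabla F|\le p$ and $|\{F\le\delta\}|\le d^d\delta^s$. Fix $M\ge2p$, so that $F\in\mathcal K_M$, and set

$$\beta:=3\epsilon_n(M),\qquad\alpha:=\beta^{1/p},\qquad\rho:=8p\beta/M,\qquad A_M:=(\alpha/2,\alpha)^d.$$

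Take $n$ large enough that $\alpha\le1$. Note that $F\le\beta$ on $A_M$.

We claim that every open ball $B\subset A_M$ of radius $\rho$ contains a query point. Let $c$ be the center of $B$, and define

$$g(x):=-\beta+(F(x)+\beta)\,\phi(|x-c|/\rho),\qquad\phi(u):=1-(1-u^p)_+^2.$$

The function $\phi$ is $C^1$, with $\phi'(0)=0$, $|\phi'|\le2p$ and $\min\{1,u^p\}\le\phi(u)\le1$. Hence $g\in C^1(\Omega)$, $g=F$ outside $B$, $m(g)=-\beta$, and

$$|\nabla g|\le p+4p\beta/\rho\le M.$$

If $\delta\ge\beta$, the set $\{g\le m(g)+\delta\}$ is contained in $\{F\le\delta\}$. If $\delta<\beta$, it is contained in a ball of radius $\rho(\delta/\beta)^{1/p}$. In that case its measure is at most $(2\rho)^d(\delta/\beta)^s\le\delta^s$, because $2\rho\le\alpha$ and $\alpha^d=\beta^s$. Thus $g\in\mathcal K_M$.

If $B$ contained no query point, the algorithm would return the same output for $F$ and $g$. Its error on one of them would be at least $\beta/2>\epsilon_n(M)$. This proves the claim.

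It follows that $A_M$ contains at least $\lfloor\alpha/(4\rho)\rfloor^d$ query points, where

$$\Big(\frac\alpha{4\rho}\Big)^d=\frac{M^d\beta^{s-d}}{(32p)^d}\ge\frac n{(96p)^dw(M)}.$$

Since $\alpha^{d(p-1)}=\beta^{d-s}=3^{d-s}M^dw(M)/n$, the number $\alpha$ at least doubles when $M$ passes from $M_j$ to $M_{j+1}$. The cubes $A_{M_0},\dots,A_{M_J}$ are therefore disjoint, and together they contain at most $n$ query points. We add the lower bounds, divide by $n$, and let $n\to\infty$ with $J$ fixed. Letting $J\to\infty$ then gives (4.2). □

**Remark 4.2** *The series in* (4.2) *diverges when $w(M)=O(\log M)$. Hence, for $r=1$ and for Lipschitz functions, the factor $\log^2(2M)$ in* (1.3) *cannot be removed, or even replaced by $\log(2M)$. By Remark 3.3, every exponent greater than 1 is attainable. Formula* (1.7) *of* [2] *has the exponent $d$ in this place, so for $d=1$ it must be read with the exponent 2 of* [2, Theorem 3.2].

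**Remark 4.3** *For $r=1$, the constant in* (1.3) *must depend on $s$, whatever the algorithm. Otherwise* (4.1) *would hold with $w(M)=A\log^2(2M)$ and $A$ independent of $s$. As $s\to d$, each term of the series in* (4.2) *would tend to $1/(4A)$, while the right side would stay bounded.*
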